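# A Randomized PTAS for Logit Competitive Facility Location on Minor-Free Networks with Non-concave Lipschitz Market Expansion and a Demand Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum capture problem with market expansion, a firm opens at most $C$ facilities, customers choose according to the multinomial logit model, and the demand of each zone grows with its consumer surplus. When this growth is S-shaped, the objective need not be submodular, and the known route to near-optimal solutions is mixed-integer programming. We give a polynomial-time method for spatial instances. We assume that utilities fall linearly with distance, at a common rate, in the Euclidean plane or in an undirected network that excludes a fixed minor. The expansion functions need only be non-decreasing with a fixed Lipschitz constant. For every fixed $\varepsilon>0$, our randomized algorithm returns a feasible solution whose expected loss is at most $\varepsilon$ times the optimum of the fully expanded market. It is a polynomial-time approximation scheme (PTAS) if, in every zone, the pre-entry demand or the weight on consumer surplus is at least a fixed fraction of the potential demand. The proof shows that the truncated logit matrix has a hierarchical approximation of logarithmic depth with constant rank at each node. We optimize over this hierarchy with a linear program of polynomial size.

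**Keywords:** competitive facility location, market expansion, multinomial logit, approximation scheme, planar networks.

## 1 Introduction

A firm that enters a market takes customers from its competitors, and it may also attract people who previously bought nothing. The second effect often requires a critical mass. A single car-sharing station persuades few households to give up a car, whereas a dozen stations within reach may persuade many. Facilities then complement each other at low density and substitute for each other at high density.

Le, Mai, Duong and Ha (2024) model this situation by the maximum capture problem with market expansion (ME-MCP). When its objective is concave, the greedy algorithm achieves the ratio $1-1/e$. They argue that S-shaped expansion is more realistic, and they approximate that case to any precision by a mixed-integer linear program (MILP). No polynomial bound is known for solving this program. We ask whether arbitrary precision is attainable in polynomial time without concavity.

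For unrestricted utilities it is NP-hard, even in a fixed market. In location models, however, utilities come from distances in the plane or in a road network. We show that this structure suffices. Our **key contributions** are as follows.

- **Approximation scheme.** We give a randomized PTAS for ME-MCP with a cardinality constraint, in the plane and on minor-free networks. It requires a common distance coefficient, monotone Lipschitz expansion and a demand floor. Without the floor it gives an additive guarantee. The number of facilities that matter to a customer is unrestricted. To our knowledge, no ratio above $1-1/e$ has been published for this class of instances even when the objective is concave.

- **Structure of the logit matrix.** Two shortest paths that meet can exchange their endpoints without increasing their total length. Under the logit model, this bounds the weight of meeting trips in terms of the singular values of one matrix. We derive a tree of logarithmic depth in which the parts of each node interact, up to a small total error, through a constant number of linear forms.

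- **A linear program of polynomial size.** A direct dynamic program on this tree would track logarithmically many numbers at non-constant precision. We show that an optimal solution has an approximate description in which a typical facility depends on only $O(\log m)$ bits, where $m$ is the number of sites. This yields a polynomial-size linear program that can be rounded with small loss.

The degree of the polynomial is large and depends on the accuracy. The result is therefore one of complexity, and we report no experiments.

**Paper Outline:** Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 reduces the problem to a normal form. Section 5 builds the hierarchy and Section 6 the linear program. Section 7 concludes. Proofs are in the appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. For a vector $\beta$, let $\beta(S)=\sum_{i\in S}\beta(i)$. For a matrix $A$, let $A_i$ be column $i$ and let $A_a(S)=\sum_{i\in S}A_{ai}$. Given row weights $w$, put $\|p\|=\sum_a w_a|p(a)|$. The Schatten norm $\|B\|_k$ is the $\ell_k$ norm of the singular values of $B$.

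## 2 Literature Review

Benati and Hansen (2002) introduced maximum capture under the logit model. Exact methods rely on concavity or submodularity (Ljubić and Moreno, 2018; Mai and Lodi, 2020), as does the greedy guarantee of Dam, Ta and Mai (2022). Aboolian, Berman and Krass (2007) treat concave market expansion in gravity models. Our model, and the piecewise linear interpolation with which we begin, come from Le et al. (2024).

The closest approximation schemes concern customers who use a single facility. Local search gives a PTAS for $k$-median on minor-free graphs (Cohen-Addad, Klein and Mathieu, 2019) and for maximum coverage with planar exchange graphs (Chaplick et al., 2018). Bhore, Chan and Manurangsi (2026) beat $1-1/e$ for further geometric coverage problems. In our problem a customer's value is a non-concave function of a sum over all open facilities, so bounded swaps need not make progress. Low-treewidth embeddings (H. Le, 2026) do not apply directly either, since they control multiplicative errors in distance and logit weights are sensitive to additive ones.

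We borrow several tools.

- Bounding a bisection by the square root of a crossing number is classical (Pach, Shahrokhi and Szegedy, 1996). We use the separator theorem for region intersection graphs. It was stated by Lee (2017), extended by Korhonen and Lokshtanov (2024), and given a corrected proof by Davies et al. (2026).
- We use the shallow packing lemma (Dutta, Ezra and Ghosh, 2016; Mustafa, 2016). Its hypothesis is verified by Voronoi arguments as in Chepoi, Estellon and Vaxès (2007) and Browne and Chang (2026), together with sampling as in Clarkson and Shor (1989).
- Our matrix format resembles the hierarchical matrices of Hackbusch (1999), and we combine it with multiplicative weights (Arora, Hazan and Kale, 2012).
- Top-down rounding of a linear program on a tree follows Garg, Konjevod and Ravi (2000) and Gupta, Talwar and Witmer (2013).

## 3 Problem Formulation

Let $G$ be a connected undirected graph with positive edge lengths, distance $d$, and no $K_h$ minor, where $h\ge5$. Planar graphs have $h=5$. Zones $n\in[N]$ and sites $i\in[m]$ lie at vertices. The utility of site $i$ for zone $n$ is

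$$v_{ni}=\mu_n+\mu'_i-\theta\,d(n,i),\qquad V_{ni}=e^{v_{ni}},\tag{1}$$

with arbitrary $\mu_n,\mu'_i$ and $\theta>0$. The Euclidean plane is a special case. Draw all segments between zones and sites and make their crossings vertices. The resulting graph is planar and preserves all zone–site distances.

Zone $n$ has potential demand $q_n\ge0$, a weight $\alpha_n\ge0$ on consumer surplus, and an arbitrary total competitor attraction $U_n>0$. Its expansion function $g_n:[\log U_n,\infty)\to[0,1]$ is non-decreasing and $\Lambda$-Lipschitz. Put

$$\Psi_n(y)=q_n\,g_n\big(\log(U_n+y)\big)\frac{y}{U_n+y}+\alpha_n\log\Big(1+\frac y{U_n}\Big).$$

The problem is

$$\mathcal F^*=\max_{S\subseteq[m],\ |S|\le C}\ \mathcal F(S),\qquad \mathcal F(S)=\sum_{n}\Psi_n\big(V_n(S)\big).\tag{ME-MCP}$$

This is the objective of Le et al. minus the constant $\sum_n\alpha_n\log U_n$. Approximation ratios carry over to their objective whenever this constant is non-negative. We write $\bar\Psi_n$, $\bar{\mathcal F}$ and $\bar{\mathcal F}^*$ for the fully expanded market $g_n\equiv1$.

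The input includes the numbers $V_{ni}$, so its size is at least proportional to $\max|v_{ni}|$. We assume that $g_n$ can be evaluated in time polynomial in the input size and the number of bits required. Real quantities are computed to polynomially many bits, and we suppress these rounding errors.

**Theorem 1.** *Fix $h$, $\Lambda$ and $\varepsilon>0$. For utilities (1) on a $K_h$-minor-free network and non-decreasing $\Lambda$-Lipschitz functions $g_n$, a randomized polynomial-time algorithm returns a set $S$ with $|S|\le C$ and*

$$\mathbb E\,\mathcal F(S)\ \ge\ \mathcal F^*-\varepsilon\,\bar{\mathcal F}^*.$$

An instance has *floor* $r\in(0,1]$ if

$$q_n\,g_n(\log U_n)+\alpha_n\ \ge\ r\,(q_n+\alpha_n)\qquad\text{for all }n.\tag{2}$$

Since $\log(1+y/U_n)\ge y/(U_n+y)$, condition (2) gives $\Psi_n\ge r\bar\Psi_n$. Theorem 1 with accuracy $r\varepsilon$ therefore yields a multiplicative guarantee.

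**Corollary 1.** *For fixed $h$, $\Lambda$ and $r$, the instances of Theorem 1 with floor $r$ admit a randomized PTAS, that is, $\mathbb E\,\mathcal F(S)\ge(1-\varepsilon)\mathcal F^*$.*

For example, every fixed sigmoid $g$ has floor $g(0)$ when all $U_n\ge1$. Every expansion function has floor $1/2$ when all $\alpha_n\ge q_n$.

Neither the network assumption nor the Lipschitz assumption can simply be removed.

**Proposition 1.** *On unrestricted networks it is NP-hard to achieve a constant ratio above $1-1/e$, even for $g_n\equiv1$. If $g_n$ may jump, it is NP-hard to achieve a ratio above $5/6$, even on planar networks with two zones and floor $1/2$.*

## 4 Inner Approximation and Bounded Influence

Call a matrix $W$ *spatial* if $W_{ai}=\exp(\mu_a+\mu'_i-\theta d(a,i))$ for some numbers $\mu_a,\mu'_i$ and some placement of its rows and columns in $G$. Positive scaling, duplication and deletion of rows or columns preserve this property. The all-ones matrix is spatial.

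**Definition 1.** A *ramp instance* consists of row weights $w_a>0$, a matrix $A_{ai}=\min\{1,W_{ai}\}$ with $W$ spatial, and functions $\phi_a(y)=(\min\{y,1\}-\sigma_a)_+$ with $\sigma_a\in[0,1)$. It must satisfy

$$\|A_i\|\le1\qquad\text{for every column }i.\tag{3}$$

Its objective is $H(S)=\sum_a w_a\phi_a(A_a(S))$.

Each row represents one linear segment of an interpolant of some $\Psi_n$, and each column is a site. Condition (3) limits the influence of any one site. We enforce it by first opening a small fraction of the facilities greedily.

**Theorem 2.** *Fix $h$ and $\varepsilon\in(0,1/2]$. For every ramp instance and every $C\ge1$, a randomized polynomial-time algorithm returns $S$ with*

$$\mathbb E\,H(S)\ge\max_{|S'|\le C}H(S')-66\,\varepsilon C,\qquad \mathbb E\,(|S|-C)_+\le2\varepsilon C.$$

**Proposition 2.** *Theorem 2 implies Theorem 1.*

The next two sections establish Theorem 2. We fix a ramp instance with $m$ columns and assume $C<m$, since otherwise all sites can be opened. Put $L=\lceil\log_2m\rceil+1$. A row may be *subdivided* into identical rows whose weights add up to its weight. This changes neither $H$ nor (3).

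## 5 Hierarchical Approximation of the Logit Matrix

### 5.1 Two Consequences of the Network Structure

The first lemma says that rows of small total weight can distinguish only a few types of sites. The linear dependence on $\Omega$ will be essential.

**Lemma 1.** *Let $A=\min\{1,W\}$ with $W$ spatial. Suppose the row weights have total at most $\Omega$, where $\Omega\ge1$, and satisfy (3). For $\eta\in(0,1]$, the columns can be partitioned in polynomial time into $O_h(\Omega\eta^{-h})$ classes, each within $\|\cdot\|$-distance $\eta$ of a representative column.*

The second lemma says that trips which rarely meet can be separated cheaply. Fix $\kappa=2^{-12}$.

**Lemma 2.** *Consider a graph whose vertices, called terminals, are placed at vertices of $G$. Each edge $e$ has a weight $\pi_e>0$ and a path $P_e$ in $G$ between its ends. Let $\chi$ be the sum of $\pi_e\pi_{e'}$ over ordered pairs, including $e=e'$, whose paths share a vertex. Let $\nu$ be a measure on the terminals with total at most $3$. In polynomial time one can delete edges of total weight $O_h(\sqrt\chi)$ so that each remaining component is a single terminal or has measure at most $\kappa$.*

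### 5.2 Hierarchies

**Definition 2.** A *hierarchy of width $K$* is a rooted tree with at most $L$ nodes on each root–leaf path and with the following data.

1. Each node $t$ has a row set $R_t$ and a column set $I_t$. The root has all rows and columns. The leaves are the nodes with $|I_t|\le1$.
2. Each internal node sets aside rows $Z_t\subseteq R_t$ of weight at most $K$. It has at most $K$ children, which partition both $R_t\setminus Z_t$ and $I_t$.
3. Each internal node has at most $K$ *counters*. A counter $c$ is a pair of non-negative vectors $(p_c,\beta_c)$ with $\|p_c\|=1$. For some child $u$, the vector $\beta_c$ is supported on $I_u$ and $p_c$ is supported on $R_t\setminus(Z_t\cup R_u)$.

An entry $(a,i)$ is *cut* if some node sends $a$ and $i$ to different children. Put $\tilde A_{ai}=\sum_cp_c(a)\beta_c(i)$ for cut entries and $\tilde A_{ai}=A_{ai}$ for all others. The *error* of site $i$ is $\ell_i=\|A_i-\tilde A_i\|$.

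**Theorem 3.** *For fixed $h$ and $\varepsilon$ there is a constant $K$ with the following property. Given a ramp instance and positive column weights $x_i$, one can compute in polynomial time, after subdividing rows, a hierarchy of width $K$ such that $\ell_i\le1$ for all $i$ and $\sum_ix_i\ell_i\le\varepsilon\sum_ix_i$.*

The construction uses constants $K_0,\delta,\eta$ that are chosen in the proof. Put

$$\pi_{ai}=w_ax_iA_{ai},\qquad s_a=\sum_{i\in[m]}x_iA_{ai},$$

and fix a shortest path for each entry.

> **[Splitting a node $t$ with $|I_t|\ge2$]**
>
> **Step 1.** Let $Z_t$ consist of the rows of $R_t$ with the largest $s_a$, up to total weight exactly $K_0$. If $R_t$ weighs less, take $Z_t=R_t$. Put $R'_t=R_t\setminus Z_t$ and
> $$B_t=(\sqrt{\pi_{ai}})_{a\in R'_t,\,i\in I_t},\qquad \Xi_t=\|B_t\|_3^2,\qquad \Theta_t^2=\sum_{a\in R'_t}w_as_a^2.$$
> If $R'_t$ is empty, split $I_t$ into at most three sets of size at most $|I_t|/2$ and skip Steps 2–4.
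>
> **Step 2.** Let $\lambda$ and $\lambda'$ be the diagonals of $(B_tB_t^{\top})^{3/2}$ and $(B_t^{\top}B_t)^{3/2}$. Both are positive and sum to $\Xi_t^{3/2}$. Put
> $$\xi_a=\frac{\lambda_a}{w_a\,\Xi_t^{3/2}},\qquad \zeta_i=\frac{\lambda'_i}{x_i\,\delta^2\,\Xi_t^{1/2}}.$$
> Call an entry of $R'_t\times I_t$ *strong* if $A_{ai}>\xi_a\zeta_i$.
>
> **Step 3.** Give row $a$ the measure $\nu(a)=\lambda_a/\Xi_t^{3/2}+w_as_a^2/\Theta_t^2$, and give each column the measure $1/|I_t|$. Subdivide rows so that each has measure at most $\kappa$. Apply Lemma 2 to the bipartite graph of strong entries, with weights $\pi$. Starting from its components, merge two parts whenever their union has measure at most $\kappa$. The final parts are the children of $t$.
>
> **Step 4.** Use the row weights $w_a\xi_a$, which sum to $1$. Apply Lemma 1 to each of the matrices $\min\{1,W_{ai}/(\xi_a\zeta_i)\}$ and $\min\{1,1/(\xi_a\zeta_i)\}$. Take the common refinement of these two partitions and the partition into children. For a resulting class $c\subseteq I_u$, let $f_c$ be the entrywise minimum of its two representatives. Define $p_c(a)=\xi_af_c(a)$ on $R'_t\setminus R_u$ and $\beta_c(i)=\zeta_i$ on the class. Discard the pair if $p_c=0$. Otherwise rescale it, preserving the products $p_c(a)\beta_c(i)$, so that $\|p_c\|=1$.

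A small error at each of $\log m$ levels would not suffice for Theorem 3. The proof charges the errors to the quantities $\Xi_t$, whose sum over the entire tree is at most $8\sum_i x_i$.

The optimal solution is unknown, so we need small error at every site.

**Corollary 2.** *For a ramp instance, one can compute in polynomial time a list of hierarchies of width $K$, each with all $\ell_i\le1$, such that every set $S$ satisfies $\ell(S)\le3\varepsilon|S|$ in at least one of them.*

## 6 LP Approximation

Fix a hierarchy of width $K$ with all $\ell_i\le1$. Its counters satisfy

$$\sum_c\beta_c(i)\le\|\tilde A_i\|\le2\qquad\text{for all }i.\tag{4}$$

### 6.1 States and Moves

We describe a solution from the top down, halving the number of facilities under consideration at each stage. Let $M_0$ be the power of two in $[C,2C)$. The *stages* are $k=0,\dots,\log_2M_0$. Put $M_k=M_02^{-k}$ and $M^\circ=KL/\varepsilon$.

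A *state* consists of its history, a set of *pending* nodes none of which is an ancestor of another, and an integer *label* $o\ge0$ for each active counter. A counter receives a *unit* $z_c$ and a *rarity* $\rho_c\le1$ when it is activated. A label $o$ at *age* $j$, meaning $j$ stages after activation, stands for the interval

$$\big[\,o\,z_c2^{-j/2},\ (o+1)\,z_c2^{-j/2}\,\big].\tag{5}$$

It estimates how much the sites opened from this point on will contribute to $\beta_c$.

In the initial state only the root is pending. The only active counter is the *size counter*, with $\beta_0\equiv1$, $p_0=0$, $z_0=\varepsilon^2C$ and $\rho_0=1$. Its initial interval is $[0,C]$, and its age at stage $k$ is $k$.

> **[A move at stage $k$]**
>
> **Step 1.** Choose a downward path, possibly empty, that starts at a pending node $t_0$. Its nodes are *expanded*. Replace $t_0$ in the pending set by all children of path nodes that are off the path. If the path ends at a leaf containing a site, that site is *opened*.
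>
> **Step 2.** Activate the counters of the expanded nodes, with $z_c=\varepsilon^2M_k/(KL)$ and $\rho_c=1$.
>
> **Step 3.** Let $Z$ be the union of $Z_t$ over the internal path nodes. If $M_k>M^\circ$, the rows of $Z$ are *dropped*. Otherwise, if $Z\neq\emptyset$, apply Lemma 1 to $A$ on $Z\times I_{t_0}$ with accuracy $\eta_k=\varepsilon(M_k/M^\circ)^{1/4}$. For each class activate an *auxiliary counter*. Its vector $\beta_c$ is the indicator of the class, $p_c$ is the representative column restricted to $Z$, $z_c=\eta_k^2$ and $\rho_c=\eta_k^h$.
>
> **Step 4.** Give each new counter a label $o$ of age $0$. Its *promise* is $b_c=oz_c$.
>
> **Step 5.** Either *close* each pending node or put it in one of three groups. At the last stage, close all of them. Each non-empty group becomes a successor state at stage $k+1$ and receives a new label for every active counter.

Every state also has a *stop* move, which just closes all pending nodes. Activations by different moves are treated as different counters. All counters have $\|p_c\|\le1$. Over the stages with $M_k\le M^\circ$ we have $\sum_k\eta_k\le7\varepsilon$.

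A move *settles* the following rows and predicts their loads $\hat y_a$.

- Let $t$ be a node that it closes or a leaf that it expands. For $a\in R_t$, the load $\hat y_a$ is $\sum_cp_c(a)b_c$ over the counters of the proper ancestors of $t$, plus $A_{ai}$ if the move opens a site $i\in I_t$.
- For an undropped row $a\in Z$, the load $\hat y_a$ is $\sum_cp_c(a)b_c$ over the counters of the proper ancestors of $t_0$ and the new auxiliary counters.

The *reward* of a move $e$ is

$$\mathrm{rew}(e)=\sum_{a\text{ settled}}w_a\phi_a(\hat y_a)-3\sum_{c\text{ new}}\sqrt{z_cb_c}-\sum_{i\text{ opened}}\ell_i .$$

### 6.2 Reducing the Number of Moves

To measure the information in a move other than a stop, imagine generating it at random as follows.

- Choose uniformly among the pending nodes and the empty path. At each path node, choose uniformly among its children and ending the path.
- Give each pending node one of its four destinations uniformly.
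- Draw each label of age $j$ with probability $(1-\gamma)\gamma^o$, where $\gamma=\rho_c2^{-j-1}$.

The *price* of a move is minus the logarithm of its probability. If the state has $P$ pending nodes and the path has $l$ nodes, the price is at most

$$O_K(P+l)+\sum_{\text{labels chosen}}\Big(\rho_c2^{-j}+o\log\frac{2^{j+1}}{\rho_c}\Big).\tag{6}$$

We retain a move only if its price plus the prices in its history is at most $DL$, for a constant $D=D(h,\varepsilon)$. We also retain the stop move of every state so reached.

Over all non-stop moves of stage $k$, the numbers $e^{-\text{total price}}$ sum to at most $3^k$. Hence at most $3^ke^{DL}$ of them are retained, which is polynomial in $m$. The same count bounds partly generated moves after any fixed number of choices. The retained moves can therefore be listed in polynomial time by a depth-first search that prunes at total price $DL$.

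### 6.3 The Linear Program and Its Rounding

There is a variable $\omega_e\ge0$ for each retained move. For each stop move $e$ and each counter $c$ active there, a variable $\psi_{ec}\ge0$ represents a fictitious contribution, which the objective penalizes. Define

$$Y_c(e)=\sum_{e'\text{ opens a site }i}\omega_{e'}\beta_c(i)+\sum_{e'\text{ is a stop}}\psi_{e'c},$$

where $e'$ ranges over $e$ and the moves that have $e$ in their history. The program maximizes

$$\sum_e\omega_e\,\mathrm{rew}(e)-\sum_{e,c}\|p_c\|\,\psi_{ec}\tag{LP}$$

subject to two families of constraints.

1. The variables $\omega$ of the moves at the initial state sum to $1$. At each successor state of a move $e$, they sum to $\omega_e$.
2. Let $c$ be active at the state of $e$ or activated by $e$, and let $[b,b']$ be its interval there. Then $b\,\omega_e\le Y_c(e)\le b'\omega_e$.

To round a solution, start at the initial state. At every state reached, independently choose a move with probability proportional to $\omega$. Return the set $S$ of opened sites.

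**Theorem 4.** *Rounding a feasible solution of (LP) with value $v$ gives $\mathbb E\,H(S)\ge v-7\varepsilon C$ and $\mathbb E\,(|S|-C)_+\le2\varepsilon C$.*

**Theorem 5.** *For a suitable constant $D$, if $|S^*|=C$ and $\ell(S^*)\le3\varepsilon C$, then (LP) has a feasible solution of value at least $H(S^*)-59\,\varepsilon C$.*

Since $H$ is monotone, some optimal set has size exactly $C$. Solve (LP) for each hierarchy of Corollary 2 and round the solution with the largest value. Theorems 4 and 5 then give Theorem 2, and hence Theorem 1.

## 7 Conclusion

On minor-free networks and in the plane, with utilities (1), concavity is not needed to approximate ME-MCP arbitrarily well in polynomial time. Monotone Lipschitz expansion and a demand floor suffice.

Three restrictions remain. Without the floor, our guarantee is only additive. The exchange argument requires the same distance coefficient in all zones. Finally, we treat a cardinality constraint and not arbitrary opening costs. We leave their removal open, as well as the existence of a scheme whose exponent does not depend on $\varepsilon$.

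# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 1

Any positive matrix has the form (1) on a complete bipartite network. Take $\theta=1$, edge lengths $R-\log V_{ni}$, $\mu_n=R$ and $\mu'_i=0$, with $R$ large enough that the direct edges are shortest paths.

For the first claim, take a maximum coverage instance, with a zone for each element and a site for each set. Put $q_n=U_n=1$ and $\alpha_n=0$. Let $V_{ni}=Q$ if set $i$ contains $n$, and $V_{ni}=1/Q$ otherwise. Then $\mathcal F$ differs from the coverage by at most $Nm/Q$. For large $Q$, the theorem of Feige (1998), that any constant ratio above $1-1/e$ is NP-hard for maximum coverage, applies.

For the second claim, let $a_1,\dots,a_m$ be positive integers with sum $2b$, where $m$ is even. It is NP-complete to decide whether some $m/2$ of them sum to $b$. Put $C=m/2$, $q_n=1$, $\alpha_n=0$, $U_n=1/9$ and

$$V_{1i}=\frac{a_i}{b},\qquad V_{2i}=\frac{2b-a_i}{(m-1)b}.$$

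Let $g_n(t)=1$ for $t\ge\log(10/9)$ and $g_n(t)=1/2$ otherwise. A set of size $C$ reaches the threshold in both zones exactly when its sum is $b$. The optimum is thus at least $9/5$ in a yes-instance and at most $3/2$ in a no-instance. The network $K_{2,m}$ is planar. ∎

### A.2 Proof of Proposition 2

Let $\tau\in(0,1/2]$ and $\gamma=\tau^3$. We may assume $C\le m$. If $C<1/\gamma$, we enumerate all solutions.

**Interpolation.** Fix a zone and omit its index. Interpolate $\Psi$ linearly between the breakpoints $0$ and $\tau U(1+\tau)^j$, $j\ge0$, up to the first one above $\sum_iV_i$. There are polynomially many breakpoints.

On a segment $[T,(1+\tau)T]$, the value of $g$ rises by at most $\Lambda\tau$. Both $y/(U+y)$ and $\log(1+y/U)$ rise by a factor of at most $1+\tau$. So the interpolation error there is at most $\tau(1+\Lambda)\bar\Psi(y)$. On $(0,\tau U]$, the ratio $\Psi(y)/y$ varies by at most $\tau(1+\Lambda)(q+\alpha)/U$, while $\bar\Psi(y)\ge(q+\alpha)y/(2U)$. The interpolated objective $H_0$ therefore satisfies

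$$|H_0(S)-\mathcal F(S)|\le2\tau(1+\Lambda)\bar{\mathcal F}(S).\tag{7}$$

For each segment $[T^-,T]$ on which $\Psi$ rises by $\Delta>0$, create a row with

$$W_{ai}=V_i/T,\qquad \sigma_a=T^-/T,\qquad w_a=\frac{\Delta\,T}{T-T^-}\le\frac{2\Delta}{\tau}.$$

Then $H_0(S)=\sum_aw_a\phi_a(A_a(S))$. Truncating entries at $1$ has no effect, because $\phi_a$ is constant beyond $1$.

**A submodular majorant.** Let $\bar H(S)=\sum_aw_a\min\{1,A_a(S)\}$. This function is monotone and submodular, and $\bar H-H_0$ is monotone. For $t\in[T^-,T]$ we have $T\ge\max\{t,\tau U\}\ge\tau(U+t)/2$. Hence

$$\min\{1,y/T\}\le\frac4\tau\cdot\frac{y}{y+U+t}.$$

A zone with load $y$ thus contributes to $\bar H$ at most

$$\frac8{\tau^2}\int_0^\infty\frac{y}{y+U+t}\,d\Psi(t)\ \le\ \frac8{\tau^2}\,\bar\Psi(y).$$

Here the first summand of $\Psi$ is non-decreasing and rises by at most $q$ in total. The integral for the second summand is exactly $\alpha\log(1+y/U)$. So $\bar H^*:=\max_{|S|\le C}\bar H(S)\le8\tau^{-2}\bar{\mathcal F}^*$.

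**Bounded influence.** If there are no rows, (7) shows that any solution suffices. Otherwise choose $\lceil\gamma C\rceil\le2\gamma C$ sites $S_0$ greedily for $\bar H$. By submodularity, every further site has marginal value at most

$$\lambda:=\bar H(S_0)/|S_0|\le\bar H^*/(\gamma C).$$

Delete the columns in $S_0$ and the rows with $y_a:=A_a(S_0)\ge1$. In the other rows, replace $W_{ai}$, $\sigma_a$ and $w_a$ by

$$\frac{W_{ai}}{1-y_a},\qquad \frac{(\sigma_a-y_a)_+}{1-y_a},\qquad \frac{w_a(1-y_a)}{\lambda}.$$

The new objective is $(H_0(S_0\cup S)-H_0(S_0))/\lambda$. Each column norm is a marginal value of $\bar H$ divided by $\lambda$, so (3) holds.

Apply Theorem 2 with accuracy $\gamma^2$, and let $S_1$ be its output together with $S_0$. For an optimal solution $S^*$ of ME-MCP, monotonicity gives

$$\mathbb E\,H_0(S_1)\ge H_0(S^*)-66\gamma\bar H^*,\qquad \mathbb E\,(|S_1|-C)_+\le4\gamma C.$$

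**Restoring the budget.** If $|S_1|\le C$, put $S_2=S_1$. Otherwise let $S_2$ be a uniformly random $C$-subset of $S_1$. In that case, given $S_1$, submodularity yields $\mathbb E\bar H(S_2)\ge C\bar H(S_1)/|S_1|$. Since $\bar H-H_0$ is monotone,

$$H_0(S_1)-\mathbb EH_0(S_2)\le\bar H(S_1)-\mathbb E\bar H(S_2)\le\frac{|S_1|-C}{C}\,\bar H^*.$$

Combining these bounds with (7),

$$\mathbb E\,\mathcal F(S_2)\ge\mathcal F^*-\big(560+4(1+\Lambda)\big)\tau\,\bar{\mathcal F}^*.$$

A small enough constant $\tau$ proves Theorem 1. ∎

### A.3 Proof of Lemma 1

We use the shallow packing lemma in the following form (Dutta et al., 2016; Mustafa, 2016). Suppose a set system on at most $n$ points has $O(|Y|\,l^{h-1})$ traces of size at most $l$ on every non-empty subset $Y$, for every $l\ge1$. Let $1\le\Delta\le k\le n$. Then any subfamily of sets of size at most $k$ with pairwise symmetric differences larger than $\Delta$ has $O(nk^{h-1}/\Delta^h)$ members.

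Choose as representatives a maximal set of columns at pairwise distance greater than $\eta$. To count them, let $P$ be large. For each row $a$, create the points $(a,\tau)$ with $\tau=j/(Pw_a)$ for integers $1\le j\le Pw_a$. Put $X_i=\{(a,\tau):\tau\le W_{ai}\}$. There are at most $P\Omega$ points, each $X_i$ has at most $P$ of them, and $|X_i\triangle X_j|/P\to\|A_i-A_j\|$ as $P\to\infty$. The packing lemma gives $O_h(\Omega\eta^{-h})$ representatives once the trace bound is verified.

Fix a subset $Y$ of the points. Represent each $(a,\tau)\in Y$ by a new leaf attached to the vertex of $a$, at distance $R-\theta^{-1}(\mu_a-\log\tau)$, where $R$ is large. The graph remains $K_h$-minor-free. The trace $X_i\cap Y$ now consists of the points of $Y$ within distance $R+\mu'_i/\theta$ of $i$.

Assign every vertex to its nearest point of $Y$, breaking ties by a fixed order. The resulting Voronoi cells are connected. Suppose $X_i\cap Y=\{y,y'\}$. Every vertex on a shortest path from $i$ to $y$ is strictly closer to $y$ than to any point of $Y\setminus\{y,y'\}$, and likewise for $y'$. These two paths therefore lie in the cells of $y$ and $y'$, so the two cells are adjacent. Thus the graph of two-element traces is $K_h$-minor-free. It has $O_h(|Y|)$ edges, and no $h$ points are shattered.

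For $l\ge2$, join two points of $Y$ if they lie in a common trace of size at most $l$. Sample each point with probability $1/l$. Each joined pair becomes a two-element trace on the sample with probability at least $1/(el^2)$. So there are $O_h(l|Y|)$ joined pairs. The same holds for every subset of $Y$, so $Y$ has an order in which each point has $O_h(l)$ later neighbors.

A non-empty trace of size at most $l$ is determined by its first point and its trace on the later neighbors of that point. By the Sauer–Shelah lemma there are $O_h(l^{h-1})$ choices for each first point. This is the required bound, and the case $l=1$ is immediate. ∎

### A.4 Proof of Lemma 2

We use Theorems 1.2 and 1.3 of Davies et al. (2026). If an intersection graph of connected subgraphs of a $K_h$-minor-free graph has $E\ge1$ edges, then one can find in polynomial time $O_h(\sqrt E)$ vertices whose removal leaves no component with more than two thirds of the vertices.

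Let the terminal graph have $k\ge1$ edges and put $\tau=\max_e\pi_e/k$. Delete the edges lighter than $\tau$. They weigh at most $\max_e\pi_e\le\sqrt\chi$ in total. For every other edge, take $\lceil\pi_e/\tau\rceil$ copies of $P_e$. The number $n$ of copies is at most $k^2\le\chi/\tau^2$. At most $4\chi/\tau^2$ pairs of copies intersect.

Spread the measure of each terminal evenly over the copies of its edges. Give a copy that receives measure $\nu'$ exactly $\lceil n\nu'\rceil$ private neighbors in the intersection graph. These can be realized by new leaves of $G$. The enlarged intersection graph has at most $5n$ vertices and $O(\chi/\tau^2)$ edges.

Apply the separator theorem a constant number of times, until each component with more than one vertex has at most $\kappa n/2$ vertices. Let $\mathcal Z$ be the set of copies that were removed or that lost a private neighbor. Then $|\mathcal Z|=O_h(\sqrt\chi/\tau)$, and each component of the copies outside $\mathcal Z$ has measure at most $\kappa/2$.

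Call a terminal *lost* if at least half of its copies lie in $\mathcal Z$. Delete each edge that has a lost end or all of whose copies lie in $\mathcal Z$. These edges have at most $4|\mathcal Z|+|\mathcal Z|$ copies, so they weigh $O_h(\sqrt\chi)$.

Consider a remaining component with at least two terminals. Each of its edges has a surviving copy, and all copies at one terminal intersect. So the surviving copies at its terminals lie in a single component of copies. They carry at least half of the measure of these terminals, which is therefore at most $\kappa$. ∎

### A.5 Proof of Theorem 3

In Step 3, any two final parts have total measure above $\kappa$. Hence a node has at most $T=1+6/\kappa$ children. Each part is a single column or has measure at most $\kappa$, so each child has at most $|I_t|/2$ columns. This gives the depth bound. Each node creates $O(1)$ new rows, so the construction takes polynomial time.

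Subdividing a row preserves singular values, $\xi$ and $\zeta$, and it splits $\lambda_a$ proportionally. We may therefore analyze all nodes with the final subdivision. For the analysis only, we also define the quantities of Step 1 at the leaves. Put $X=\sum_ix_i$. By (3), the total mass of $\pi$ is at most $X$.

**Claim 1.** *Every child $u$ of $t$ has $\Xi_u\le\Xi_t/256$ and $\Theta_u\le\Theta_t/64$.*

The second bound follows from $\nu(R_u)\le\kappa$. For the first, let $(e_k)$ be an orthonormal eigenbasis of the principal submatrix of $B_tB_t^\top$ on $R_u$, extended by zeros. Deleting rows and columns does not increase singular values. By Jensen's inequality,

$$\Xi_u^{3/2}\le\sum_k\langle e_k,B_tB_t^\top e_k\rangle^{3/2}\le\sum_k\langle e_k,(B_tB_t^\top)^{3/2}e_k\rangle=\sum_{a\in R_u}\lambda_a\le\kappa\,\Xi_t^{3/2}.$$

**Claim 2.** $\sum_t\Xi_t\le8X$.

Let $\Delta_t$ be the $\pi$-mass of the entries of $R'_t\times I_t$ that lie in no block $R'_u\times I_u$ of a child. Then $\sum_t\Delta_t\le X$. The triangle inequality and $\|\cdot\|_3\le\|\cdot\|_2$ give

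$$\Big(\sum_u\Xi_u^{3/2}\Big)^{1/3}\ge\sqrt{\Xi_t}-\sqrt{\Delta_t}.$$

If $\Delta_t<\Xi_t/4$, then $\sum_u\Xi_u^{3/2}\ge\Xi_t^{3/2}/8$, and Claim 1 yields $\sum_u\Xi_u\ge2\Xi_t$. So in every case

$$\Xi_t\le4\Delta_t+\tfrac12\sum_u\Xi_u .$$

Summing over $t$ proves the claim.

**Claim 3.** $\sum_t\Theta_t\le2\sqrt{T/K_0}\,X$.

Write $\pi(R)=\sum_{a\in R}w_as_a$. Suppose $R'_t\ne\emptyset$, and let $\bar s$ be the largest $s_a$ in $R'_t$. Then $K_0\bar s\le\pi(Z_t)$. At a leaf,

$$\Theta_t^2\le\bar s\,\pi(R_t)\le\pi(R_t)^2/K_0 .$$

At an internal node, the children set aside weight at most $TK_0$. By Claim 1,

$$\Theta_t^2\le\frac{\Theta_t}{64}\sum_u\Theta_u+TK_0\bar s^2,\qquad\text{so}\qquad \Theta_t\le\frac1{64}\sum_u\Theta_u+\sqrt{T/K_0}\ \pi(Z_t).$$

The sets $Z_t$ of internal nodes and the sets $R_t$ of leaves are disjoint. Summing over $t$ proves the claim.

**Claim 4.** *Let $\chi_t$ be the quantity in Lemma 2 at node $t$. For every integer $J\ge1$,*

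$$\sum_t\sqrt{\chi_t}\le\Big(8\cdot4^{-J}+\sqrt{8J\delta}+\sqrt{8T/K_0}\Big)X.$$

Suppose the shortest paths of $(a,i)$ and $(b,j)$ meet. Then $d(a,j)+d(b,i)\le d(a,i)+d(b,j)$, so

$$W_{aj}W_{bi}\ge W_{ai}W_{bj}\ge A_{ai}A_{bj}.$$

Either one of the two entries on the left is truncated, or neither is. In both cases

$$1\le\sqrt{\frac{A_{aj}A_{bi}}{A_{ai}A_{bj}}}+A_{aj}+A_{bi}.$$

Multiply by $\pi_{ai}\pi_{bj}$ and sum over the meeting pairs of strong entries. Write $B=B_t$ and $Q=BB^\top B$. The first term becomes $B_{ai}B_{aj}B_{bj}B_{bi}$. By (3), each of the other two terms sums to at most $\sum_{a\in R'_t}w_as_a\sum_jx_jA_{aj}=\Theta_t^2$. Hence

$$\chi_t\le\sum_{(a,i)\text{ strong}}B_{ai}Q_{ai}+2\Theta_t^2.\tag{8}$$

We bound this sum by looking $J$ levels ahead. Let $B'$ be the restriction of $B$ to the blocks $R'_u\times I_u$ of the descendants exactly $J$ levels below $t$. By Claim 1, $\|B'\|_\infty\le16^{-J}\Xi_t^{1/2}$. Also $\|Q\|_1=\Xi_t^{3/2}$. All entries are non-negative, so these blocks contribute at most

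$$\langle B',Q\rangle\le\|B'\|_\infty\|Q\|_1\le16^{-J}\Xi_t^2.$$

Let $\Delta'_t$ be the $\pi$-mass of the other entries of $B$. It is the sum of $\Delta_u$ over $t$ and its descendants fewer than $J$ levels below it. So $\sum_t\Delta'_t\le JX$.

The singular value decomposition and the Cauchy–Schwarz inequality give $Q_{ai}^2\le\lambda_a\lambda'_i$. A strong entry has $B_{ai}^2>\lambda_a\lambda'_i/(\delta\Xi_t)^2$, and therefore $B_{ai}Q_{ai}\le\delta\,\Xi_t\pi_{ai}$. Substituting in (8),

$$\chi_t\le16^{-J}\Xi_t^2+\delta\,\Xi_t\Delta'_t+2\Theta_t^2 .$$

Take square roots and sum over $t$. Claims 2 and 3 and the Cauchy–Schwarz inequality give Claim 4.

**The error.** At node $t$, put $f_{ai}=\min\{1,A_{ai}/(\xi_a\zeta_i)\}$. This is the entrywise minimum of the two matrices in Step 4. Thus a column $i$ of class $c$ has $\sum_aw_a\xi_a|f_{ai}-f_c(a)|\le2\eta$. For an entry cut at $t$,

$$|A_{ai}-\tilde A_{ai}|\le A_{ai}\,\mathbf 1[(a,i)\text{ strong}]+\xi_a\zeta_i\,|f_{ai}-f_c(a)|.$$

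Every strong entry cut at $t$ was deleted by Lemma 2. Moreover $\sum_ix_i\zeta_i=\Xi_t/\delta^2$. With Claim 2 this gives

$$\sum_ix_i\ell_i\le O_h(1)\sum_t\sqrt{\chi_t}+16\,\eta\,\delta^{-2}X .$$

Choose $J$, then $\delta$, then $K_0$ and $\eta$, so that the right side is at most $\varepsilon X$. Each node has $O_h(T\eta^{-2h})$ counters, so the width is constant.

Finally, if some $\ell_i$ exceeds $1$, set $\beta_c(i)=0$ for all $c$. By (3), this lowers $\ell_i$ to at most $1$. ∎

### A.6 Proof of Corollary 2

Start with $x_i=1$. In each of $k=\lceil\varepsilon^{-1}\log_2m\rceil$ rounds, apply Theorem 3 to the original instance and multiply each $x_i$ by $1+\ell_i\ge2^{\ell_i}$. The sum of the weights grows by a factor of at most $1+\varepsilon$ per round. So the errors of any one site add up to at most

$$\log_2m+k\log_2(1+\varepsilon)\le3\varepsilon k .$$

Summing over $S$ and averaging over the rounds proves the statement. ∎

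### A.7 Proof of Theorem 4

A *plan* chooses one move at the initial state and, recursively, one move at each successor state. It settles or drops each row exactly once. The sites that contribute to a counter are opened by the move that activates it or by that move's descendants.

**Lemma 3.** *Let a plan open the set $S$. For a settled row, let $\tilde y_a$ be $\hat y_a$ with every $b_c$ replaced by $\beta_c(S)$. Then*

$$\sum_{a\text{ settled}}w_a\,|\tilde y_a-A_a(S)|\le\ell(S)+7\varepsilon|S|.\tag{9}$$

*Moreover, $\sum_c\|p_c\|\beta_c(i)\le7$ for each site $i$, where $c$ ranges over the counters of the plan.*

*Proof.* A counter of a node has $p_c(a)\beta_c(i)=0$ unless $(a,i)$ is cut at that node. No site of a closed node is opened. Hence $\tilde y_a=\tilde A_a(S)$ for the rows of closed nodes and of expanded leaves.

Now consider the rows $Z$ settled by a move of stage $k$. A site outside $I_{t_0}$ contributes $\tilde A_{ai}$ to them. A site inside $I_{t_0}$ contributes the column of its representative, with error at most $\eta_k$ in norm. Each site lies in $I_{t_0}$ for at most one move per stage. Since $\sum_k\eta_k\le7\varepsilon$, this proves (9).

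For the last statement, the counters of the hierarchy contribute at most $2$, by (4). The sets $Z$ of different moves are disjoint, so the auxiliary counters contribute at most $\|A_i\|+7\varepsilon\le4.5$. ∎

The rounding chooses move $e$ with probability $\omega_e$. Let a chosen stop move supply the fictitious amount $\psi_{ec}/\omega_e$ to counter $c$. Let $\mathsf Y_c$ be $\beta_c(S)$ plus these amounts. Given that $e$ is chosen, the expected amount supplied by $e$ and its descendants is $Y_c(e)/\omega_e$.

Condition on the move that activates $c$, and reveal the later moves stage by stage. At a state of age $j\ge1$, the ratio $Y_c(e)/\omega_e$ of the chosen move lies in the interval (5). A non-negative random variable confined to an interval has variance at most its mean times the length of the interval.

The states of one stage choose independently. The expected sum of their means is at most $\mathbb E\mathsf Y_c$. Since martingale increments are orthogonal,

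$$\operatorname{Var}\mathsf Y_c\le\sum_{j\ge1}z_c2^{-j/2}\,\mathbb E\mathsf Y_c\le\tfrac52\,z_c\,\mathbb E\mathsf Y_c .$$

If $b_c>0$, then $b_c\le\mathbb E\mathsf Y_c\le b_c+z_c\le2b_c$. Therefore

$$\mathbb E\,(b_c-\mathsf Y_c)_+\le3\sqrt{z_cb_c},\tag{10}$$

and this is trivially true when $b_c=0$.

For the size counter, condition on the first move. Then $\mathbb E\mathsf Y_0\le C$ and $\operatorname{Var}\mathsf Y_0\le\frac52\varepsilon^2C^2$. As $|S|\le\mathsf Y_0$, we obtain $\mathbb E|S|\le C$ and $\mathbb E(|S|-C)_+\le2\varepsilon C$.

The functions $\phi_a$ are non-negative, non-decreasing and $1$-Lipschitz. By (9),

$$H(S)\ge\sum_{a\text{ settled}}w_a\phi_a(\hat y_a)-\sum_c\|p_c\|\big(b_c-\beta_c(S)\big)_+-\ell(S)-7\varepsilon|S|,$$

where the sum over $c$ omits the size counter. Each $(b_c-\beta_c(S))_+$ is at most $(b_c-\mathsf Y_c)_+$ plus the fictitious amounts for $c$. Take expectations and use (10) and $\|p_c\|\le1$. The right side is then at least $v-7\varepsilon C$. ∎

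### A.8 Proof of Theorem 5

Constants in this proof may depend on $h$ and $\varepsilon$. Put $n_t=|S^*\cap I_t|$. The *size* of a state, or of a move made there, is the sum of $n_t$ over the pending nodes of the state.

**A truthful plan.** We first ignore prices and build a plan in which every state of stage $k$ has size at most $M_k$. At such a state, expand the nodes in the pending subtrees with $n_t>M_k/2$. They form a single downward path, possibly empty. Then close the pending nodes with $n_t=0$.

Start with each other pending node as its own group, and merge two groups whenever their total size is at most $M_k/2$. At most three groups remain, since four would have total size above $M_k$. Choose every label by rounding down the true contribution of the sites of $S^*$ in the state concerned. This plan opens exactly $S^*$.

If node $t$ is expanded at stage $k(t)$, then $M_{k(t)}<2n_t$. Each site lies in at most $L$ nodes, so

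$$\sum_{t\text{ expanded}}M_{k(t)}\le2LC.\tag{11}$$

**Its price.** We claim that, for a constant $D_0$,

$$\sum_e\mathrm{size}(e)\,\mathrm{price}(e)\le D_0LC.\tag{12}$$

We bound the terms of (6) in turn. The path lengths contribute $O(LC)$, by (11). A node that becomes pending at stage $k$ is pending in at most one state of each later stage, so it contributes $O(M_k)$. Each expanded node creates at most $K$ pending nodes, and the root contributes $O(C)$. Hence the pending nodes also contribute $O(LC)$.

Consider a counter $c$ activated at stage $k$. Its labels of age $j$ add up to at most $2^{j/2}\beta_c(S^*)/z_c$. The moves that choose these labels have size at most $2^{1-j}M_k$ each and at most $M_k$ in total. Each such move chooses at most three of them. Summing over $j$, the counter contributes

$$O\Big(M_k\rho_c+M_k\,\frac{\beta_c(S^*)}{z_c}\log\frac2{\rho_c}\Big).\tag{13}$$

There are three kinds of counters.

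- For the size counter, (13) is $O(C)$.
- For a counter of the hierarchy, (13) is $O(M_k+L\beta_c(S^*))$. These terms sum to $O(LC)$, by (4) and (11).
- For the auxiliary counters, a path with $l$ nodes has $w(Z)\le Kl$. By Lemma 1 it creates $O(l\eta_k^{-h})$ counters, whose rarities sum to $O(l)$. So the first terms of (13) sum to $O(LC)$, by (11). Within one stage, the values $\beta_c(S^*)$ sum to at most $C$. The second terms therefore sum to
$$\sum_{M_k\le M^\circ}O\big(CM_k\eta_k^{-3}\big)=\sum_{M_k\le M^\circ}O\big(CM_k^{1/4}(M^\circ)^{3/4}\big)=O(CM^\circ)=O(LC).$$

This proves (12).

**Truncation.** Put $D=D_0/\varepsilon$. The left side of (12) is the sum, over $i\in S^*$, of the total price of the sequence of moves that leads to opening $i$. So this total exceeds $DL$ for at most $\varepsilon C$ sites.

On each branch, replace the first move that is not retained by a stop move. Let $S'\subseteq S^*$ be the set that is still opened, so that $|S^*\setminus S'|\le\varepsilon C$. Put $\omega_e=1$ on the truncated plan. At each of its stop moves, let $\psi_{ec}$ be the contribution to $\beta_c$ of the sites given up there. Set all other variables to zero. Every $Y_c(e)$ on the plan then keeps its true value, so the solution is feasible.

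**Its value.** Let $E=\sum_c\sqrt{z_c\beta_c(S^*)}$, summed over the counters of the plan other than the size counter. By (11), the units of the hierarchy's counters sum to at most $2\varepsilon^2C$. By (4) and the Cauchy–Schwarz inequality, these counters contribute at most $2\varepsilon C$ to $E$. For an auxiliary counter, $\beta_c(S^*)$ is an integer, so its term is at most $\eta_k\beta_c(S^*)$. These terms sum to at most $7\varepsilon C$. Hence $E\le9\varepsilon C$.

The promises satisfy

$$\beta_c(S^*)\ \ge\ b_c\ \ge\ \beta_c(S^*)-\min\{z_c,\beta_c(S^*)\}\ \ge\ \beta_c(S')-\sqrt{z_c\beta_c(S^*)}.$$

The value of our solution falls short of $H(S^*)$ by at most the sum of the following terms.

| Source of loss | Bound | Reason |
|---|---|---|
| Replacing $S^*$ by $S'$ | $\varepsilon C$ | (3) |
| Dropped rows | $2KLC/M^\circ=2\varepsilon C$ | (11) and $\phi_a\le1$ |
| Replacing $A_a(S')$ by $\tilde y_a$ | $10\varepsilon C$ | (9) |
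| Replacing $\tilde y_a$ by $\hat y_a$ | $E\le9\varepsilon C$ | lower bound on $b_c$ |
| Penalties $3\sqrt{z_cb_c}$ | $3E\le27\varepsilon C$ | upper bound on $b_c$ |
| Penalties $\ell_i$ | $3\varepsilon C$ | assumption on $S^*$ |
| Fictitious amounts | $7\varepsilon C$ | Lemma 3 |

The total is $59\,\varepsilon C$, as claimed. ∎
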